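# A Short Convergence Proof for Double Nonconvex Nonsmooth Rank Minimization via Intermediate Singular Values

Claude

*Autonomous unpublished manuscript*

***Abstract*—The iteratively reweighted singular values function (IRSVF) algorithm of Zhang et al. minimizes a smooth loss plus a composition of two concave penalties of the singular values. Their main theorem states that the objective decreases, that cluster points are critical, and that the whole sequence converges under the Kurdyka–Łojasiewicz (KŁ) property. We give a short proof for continuous, concave, nondecreasing penalties, a coercive objective, and a proximal parameter exceeding the Lipschitz constant of the loss gradient. By the intermediate value theorem, each reweighted step yields an exact subgradient of the original objective at a matrix whose singular values lie between the old and the new ones. The change of the weights therefore never has to be estimated, and no Lipschitz condition on the penalties, rank identification, or auxiliary potential is needed. Criticality and the KŁ property refer to the limiting subdifferential when the composite penalty is differentiable away from zero, and to the Clarke subdifferential otherwise. An example shows that the limiting version is false in the latter case.**

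***Index Terms*—Double nonconvex nonsmooth rank (DNNR) minimization, global convergence, iteratively reweighted algorithm, Kurdyka–Łojasiewicz property.**

## I. Introduction

Low-rank matrices are often recovered by penalizing a concave function of their singular values, which shrinks the dominant components less than the nuclear norm does. The iteratively reweighted nuclear norm (IRNN) algorithm [2] linearizes such a penalty, while the generalized proximal gradient (GPG) algorithm [3] keeps it intact. Zhang et al. [1] unified the two by composing two penalties $\rho_1$ and $\rho$ and linearizing only the outer one. The subproblems of their IRSVF algorithm include weighted Schatten $p$-norm minimization [4].

The standard route to convergence of the whole sequence [5], [6] requires a subgradient of the objective at $X_{k+1}$ of size $O(\|X_{k+1}-X_k\|)$. For a reweighted method, the optimality condition contains the old weights $w^k$, whereas this subgradient contains the new ones. One must therefore bound

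$$(w_i^{k+1}-w_i^k)\,\rho'(\sigma_i(X_{k+1})). \tag{1}$$

This is the difficult step, since for the $l_p$ penalty both factors can be unbounded near zero. Analyses of reweighted methods handle it by Lipschitz-type hypotheses on the weights [7], [8], by a fixed smoothing of the penalty [9], or by first proving that the rank is identified after finitely many steps [10].

We avoid (1) by looking for the subgradient at another matrix. Suppose that a singular value moves from $a>0$ to $b>0$ and that the penalties are smooth. The algorithm uses the slope $\rho_1'(\rho(a))\rho'(b)$. Both factors are nonnegative and nonincreasing, so this slope lies between $(\rho_1\circ\rho)'(a)$ and $(\rho_1\circ\rho)'(b)$. Hence it *equals* $(\rho_1\circ\rho)'(z)$ for some $z$ between $a$ and $b$.

Testing stationarity at a nearby point is an established idea. The closest precedent is the abstract descent scheme of Bonettini et al. [11]. Drusvyatskiy et al. [12] obtain nearby points from Ekeland's principle when the model error is controlled on both sides. Xu et al. [13] obtain them from a Brøndsted–Rockafellar argument for weakly convex functions. Our objective need not be weakly convex, and our point is constructed directly. The final summation adapts the arguments of [5] and [14]. The contributions are as follows.

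1. We prove the three assertions of the convergence theorem of [1] by one argument that covers non-Lipschitz penalties, infinite weights, repeated singular values, and every choice of subproblem minimizer. No KŁ convergence theorem and no lemma of [1] is invoked.
2. We show that, for penalties with kinks away from zero, the theorem fails with the limiting subdifferential and holds with the Clarke subdifferential. The counterexample is not used in the proof.

We take the algorithm, the assumptions, and the three assertions from the main text of [1]. Its supplementary material, which contains the original proofs, was not available to us.

### A. Outlines

Section II fixes the setting. Section III proves the theorem. Section IV treats the usual penalties and gives the counterexample. Section V concludes.

### B. Notations

Matrices belong to $\mathbb R^{m\times n}$ with $m\ge n$, and $\|\cdot\|$ is the Frobenius or Euclidean norm. The vector $\sigma(X)\in\mathbb R_+^n$ lists the singular values in nonincreasing order. The matrices $U\in\mathbb R^{m\times n}$ and $V\in\mathbb R^{n\times n}$ always have orthonormal columns.

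For a concave nondecreasing $f$ on $[0,\infty)$, the right and left derivatives are $f'_+$ and $f'_-$, with $f'_-(0):=f'_+(0)\in[0,\infty]$. Both are nonnegative and nonincreasing, and $f'_+\le f'_-$. We set $0\cdot\infty=0$.

## II. Problem Formulation

### A. DNNR Problem and IRSVF Algorithm

For $\lambda>0$, the DNNR problem is to minimize

$$F(X)=g(X)+\sum_{i=1}^n h(\sigma_i(X)),\qquad h=\lambda\,\rho_1\circ\rho. \tag{2}$$

We make the following assumptions.

**A1:** The functions $\rho,\rho_1:[0,\infty)\to[0,\infty)$ are continuous, concave, and nondecreasing. They are normalized by $\rho(0)=\rho_1(0)=0$ and $\rho\not\equiv0$.

**A2:** The loss $g$ is differentiable, and $\nabla g$ is $L_g$-Lipschitz.

**A3:** The objective $F$ is coercive.

Fix $\mu>L_g$. Given $X_k$, the algorithm chooses ordered weights $w_1^k\le\dots\le w_n^k$ with

$$(\rho_1)'_+\big(\rho(\sigma_i(X_k))\big)\le w_i^k\le(\rho_1)'_-\big(\rho(\sigma_i(X_k))\big). \tag{3}$$

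It sets $Y_k=X_k-\nabla g(X_k)/\mu$ and takes as $X_{k+1}$ any minimizer of

$$Q(X)=\lambda\sum_i w_i^k\rho(\sigma_i(X))+\frac\mu2\|X-Y_k\|^2. \tag{4}$$

A minimizer exists because $Q$ is lower semicontinuous, coercive, and finite at $X_k$.

*Remark 1:* This is the iteration [1, (21)–(22)], except that we do not require $\rho_1=\rho$.

- The first assumption of [1] names only properness and lower semicontinuity, but concavity and monotonicity are used in [1, (9)–(12)] to define the method. They imply continuity on $(0,\infty)$. We read [1, (8)] as continuity at $0$, as in the penalty class of [2] on which [1] draws. Penalties that jump at $0$, such as the rank itself, are not considered.
- The normalization in A1 is obtained by shifting $\rho$ and $\rho_1$. A constant $\rho$ gives the same iteration as $\rho_1=0$.
- As in [2], a zero singular value receives the weight $(\rho_1)'_+(0)$, which may be infinite.
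- The continuation scheme of [1] lowers $\lambda$ finitely many times, so it suffices to treat its last stage.

Under A1 we have $\rho(t)>0$ for $t>0$, and the one-sided chain rule gives

$$h'_\pm(t)=\lambda\,(\rho_1)'_\pm(\rho(t))\,\rho'_\pm(t),\qquad t\ge0. \tag{5}$$

Assumption A2 gives the usual bound

$$g(X')\le g(X)+\langle\nabla g(X),X'-X\rangle+\tfrac{L_g}2\|X'-X\|^2. \tag{6}$$

### B. Research Preliminaries

Let $\partial$ denote the limiting subdifferential [16]. We use two standard facts about singular values.

*Fact 1 (von Neumann; see [15, Th. 4.6]):* We have $\|\sigma(X)-\sigma(Y)\|\le\|X-Y\|$. Equality holds if and only if $X=U\operatorname{Diag}(\sigma(X))V^T$ and $Y=U\operatorname{Diag}(\sigma(Y))V^T$ for a common pair $U,V$.

*Fact 2 ([15, Th. 7.1]):* Let $f:\mathbb R^n\to\mathbb R$ be invariant under permutations and sign changes of the coordinates. If $X=U\operatorname{Diag}(\sigma(X))V^T$ and $d\in\partial f(\sigma(X))$, then $U\operatorname{Diag}(d)V^T\in\partial(f\circ\sigma)(X)$.

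*Definition 1:* Let $\partial_*F=\partial F$ if $h$ is differentiable on $(0,\infty)$. Otherwise let $\partial_*F$ be the Clarke subdifferential, which contains the convex hull of $\partial F$. A matrix $X_*$ is *critical* if $0\in\partial_*F(X_*)$.

*Definition 2:* The function $F$ has the *KŁ property* at $X_*$ if there are $\varepsilon,\eta>0$ and a continuous concave $\varphi:[0,\eta)\to[0,\infty)$, with $\varphi(0)=0$ and a positive continuous derivative on $(0,\eta)$, such that

$$\varphi'\big(F(Z)-F(X_*)\big)\,\|G\|\ge1 \tag{7}$$

whenever $\|Z-X_*\|<\varepsilon$, $0<F(Z)-F(X_*)<\eta$, and $G\in\partial_*F(Z)$.

Only explicit subgradients will be needed. Put

$$J(t)=[h'_+(t),h'_-(t)]\quad(t>0),\qquad J(0)=\{d\in\mathbb R:0\le d\le h'_+(0)\}.$$

The graph of $J$ is closed. Indeed, at $t>0$ the supergradient inequality passes to the limit, and every $J(t)$ lies in the closed set $J(0)$.

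The limiting subdifferential of $h(|\cdot|)$ contains $J(0)$ at $0$ and both endpoints of $J(t)$ at $t>0$. Apply Fact 2 to $f(x)=\sum_i h(|x_i|)$, whose subdifferential is computed coordinatewise [16, Prop. 10.5]. Sorting the entries, and taking convex combinations if $h$ has kinks, we obtain

$$Z=U\operatorname{Diag}(z)V^T,\ \ z\in\mathbb R^n_+,\ \ d_i\in J(z_i)\ \ \Longrightarrow\ \ \nabla g(Z)+U\operatorname{Diag}(d)V^T\in\partial_*F(Z). \tag{8}$$

## III. Proposed Proof Scheme

We reduce one step to scalar problems, choose the intermediate singular values, and apply the KŁ inequality at the resulting matrix. Assume A1–A3 and $\mu>L_g$ throughout. For a fixed $k$, write

$$a=\sigma(X_k),\quad b=\sigma(X_{k+1}),\quad y=\sigma(Y_k),\quad w=w^k,\quad \Delta_k=\|X_{k+1}-X_k\|.$$

### A. Weighted Thresholding Operator

The following reduction is familiar from [1], [3], and [4]. We prove it for an arbitrary minimizer.

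*Lemma 1:* There are $U,V$ with $X_{k+1}=U\operatorname{Diag}(b)V^T$ and $Y_k=U\operatorname{Diag}(y)V^T$. Each $b_i$ minimizes $Q_i(t)=\lambda w_i\rho(t)+\frac\mu2(t-y_i)^2$ over $t\ge0$.

*Proof:* Given $t\in\mathbb R_+^n$, replace $y$ by $t$ in a singular value decomposition of $Y_k$, and call the result $T$. The weights are nondecreasing, so sorting $t$ into nonincreasing order does not increase $\sum_iw_i\rho(t_i)$. This is the rearrangement inequality, which extends to infinite weights by truncation. Together with Fact 1, it gives

$$\sum_iQ_i(b_i)\le Q(X_{k+1})\le Q(T)\le\sum_iQ_i(t_i).$$

Since $Q(X_{k+1})$ is finite, each $b_i$ minimizes $Q_i$. Taking $t=b$ forces equality in Fact 1. ∎

### B. Intermediate Singular Values

*Lemma 2:* Let $d_i=\mu(y_i-b_i)$. There is $z_i$ in the closed interval with endpoints $a_i,b_i$ such that

$$d_i\in J(z_i),\qquad h(b_i)\le h(z_i)+d_i(b_i-z_i). \tag{9}$$

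*Proof:* Drop the index $i$. If $b=0$, optimality and (5) give $0\le d\le\lambda w\rho'_+(0)\le h'_+(0)$. Thus $z=0$ works.

If $b>0$, then $w$ is finite, and optimality from the two sides gives

$$\lambda w\rho'_-(b)\le d\le\lambda w\rho'_+(b).$$

Both inequalities are equalities because $\rho'_+\le\rho'_-$. Let $\alpha=\min(a,b)$ and $\beta=\max(a,b)$. By (3), (5), and the monotonicity of each factor,

$$h'_+(\beta)\le d\le h'_-(\alpha). \tag{10}$$

Let $z$ maximize $h(t)-dt$ on $[\alpha,\beta]$. Then $h'_+(z)\le d$, by maximality if $z<\beta$ and by (10) if $z=\beta$. In the same way $d\le h'_-(z)$. Hence $d\in J(z)$. Comparing the values at $z$ and $b$ gives the inequality in (9). ∎

### C. Subgradient at the Intermediate Matrix

With $U,V$ from Lemma 1 and $z,d$ from Lemma 2, define

$$Z_k=U\operatorname{Diag}(z)V^T,\qquad G_k=\nabla g(Z_k)+U\operatorname{Diag}(d)V^T. \tag{11}$$

By (8), $G_k\in\partial_*F(Z_k)$.

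*Proposition 1:* For every $k$,

$$\|Z_k-X_k\|\le2\Delta_k,\qquad\|G_k\|\le3\mu\Delta_k,\qquad F(Z_k)\ge F(X_{k+1})-4\mu\Delta_k^2. \tag{12}$$

*Proof:* Fact 1 gives $\|Z_k-X_{k+1}\|=\|z-b\|\le\|a-b\|\le\Delta_k$, which implies the first bound. Since $U\operatorname{Diag}(d)V^T=\mu(Y_k-X_{k+1})$, we have

$$G_k=\nabla g(Z_k)-\nabla g(X_k)+\mu(X_k-X_{k+1}).$$

Thus $\|G_k\|\le(2L_g+\mu)\Delta_k\le3\mu\Delta_k$. Finally, summing the inequalities in (9) and adding (6) gives

$$F(X_{k+1})\le F(Z_k)+\langle G_k,X_{k+1}-Z_k\rangle+\tfrac{L_g}2\Delta_k^2\le F(Z_k)+4\mu\Delta_k^2.\qquad∎$$

### D. Convergence Analysis

*Theorem 1:* Assume A1–A3, let $\mu>L_g$, and put $\kappa=(\mu-L_g)/2$. With criticality and the KŁ property as in Definitions 1 and 2, every sequence generated by (3)–(4) has the following properties.

1. $F(X_k)-F(X_{k+1})\ge\kappa\Delta_k^2$ for all $k$.
2. The sequence is bounded, $\sum_k\Delta_k^2<\infty$, and every cluster point is critical.
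3. If $F$ has the KŁ property at some cluster point $X_*$, then $\sum_k\Delta_k<\infty$ and $X_k\to X_*$.

*Proof:* **1)** By (3) and concavity, $h(b_i)-h(a_i)\le\lambda w_i(\rho(b_i)-\rho(a_i))$. This includes the case $w_i=\infty$, in which $a_i=b_i=0$. Expanding $Q(X_{k+1})\le Q(X_k)$ therefore gives

$$\sum_i\big(h(b_i)-h(a_i)\big)+\langle\nabla g(X_k),X_{k+1}-X_k\rangle+\tfrac\mu2\Delta_k^2\le0.$$

Adding (6) proves the claim.

**2)** By 1) and A3, the iterates stay in a compact set. Since $F$ is continuous, $F(X_k)$ decreases to a finite limit $F_*$, and $\sum_k\Delta_k^2<\infty$. By (12) and uniform continuity on bounded sets,

$$Z_k-X_k\to0,\qquad G_k\to0,\qquad F(Z_k)\to F_*.$$

Let $X_*$ be a cluster point, so that $F(X_*)=F_*$. The factors $U,V,z,d$ in (11) are bounded, so they converge along some subsequence on which $Z_k\to X_*$. The graph of $J$ is closed, so (8) applies to the limits and gives $0\in\partial_*F(X_*)$.

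**3)** Put $r_k=F(X_k)-F_*\ge0$, $\delta_k=r_k-r_{k+1}$, and $C=1+4\mu/\kappa$. By 1) and (12),

$$\delta_k\ge\kappa\Delta_k^2,\qquad F(Z_k)-F_*\ge r_k-C\delta_k. \tag{13}$$

With $\varepsilon,\eta,\varphi$ from (7), define

$$\psi(r)=\sqrt{\frac{8Cr}{\kappa}}+\frac{6\mu}{\kappa}\,\varphi(r/2),\qquad0\le r<\eta.$$

Both summands are increasing and tend to $0$ with $r$. Discarding finitely many iterates, we may assume that $r_k<\eta$, $F(Z_k)-F_*<\eta$, and $\|Z_k-X_k\|<\varepsilon/2$ for all $k$. We claim that

$$\|X_k-X_*\|<\varepsilon/2\quad\Longrightarrow\quad\Delta_k\le\psi(r_k)-\psi(r_{k+1}). \tag{14}$$

This is clear if $\Delta_k=0$, so let $\Delta_k>0$. Then $r_k\ge\delta_k>0$.

If $r_k\le2C\delta_k$, the first summand of $\psi$ suffices:

$$\sqrt{r_k}-\sqrt{r_{k+1}}\ge\frac{\delta_k}{2\sqrt{r_k}}\ge\sqrt{\frac{\delta_k}{8C}}\ge\sqrt{\frac{\kappa}{8C}}\,\Delta_k.$$

If $r_k>2C\delta_k$, then $F(Z_k)-F_*>r_k/2$ by (13), so (7) applies to $Z_k$ and $G_k$. As $\varphi'$ is nonincreasing, $3\mu\Delta_k\,\varphi'(r_k/2)\ge1$. By concavity, the second summand suffices:

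$$\varphi(r_k/2)-\varphi(r_{k+1}/2)\ge\varphi'(r_k/2)\,\frac{\delta_k}2\ge\frac{\kappa}{6\mu}\,\Delta_k.$$

This proves (14).

Since $X_*$ is a cluster point, some $K$ satisfies $\|X_K-X_*\|+\psi(r_K)<\varepsilon/2$. Induction using (14) shows that, for all $k\ge K$,

$$\sum_{j=K}^{k-1}\Delta_j\le\psi(r_K)-\psi(r_k)\qquad\text{and hence}\qquad\|X_k-X_*\|<\varepsilon/2.$$

The sequence thus has finite length and converges to its cluster point $X_*$. ∎

*Remark 2:* Assumption A3 was used only to bound the iterates. The choices $\rho(t)=t$ and $\rho_1(t)=t$ give the same theorem for IRNN and GPG, respectively.

## IV. Examples

This section concerns the scope of Theorem 1 and is not needed for its proof.

### A. Usual Penalties

The $l_p$ ($0<p\le1$), minimax concave, smoothly clipped absolute deviation, and log-sum penalties satisfy A1 and are differentiable on $(0,\infty)$. For any two of them, Theorem 1 concerns the ordinary limiting subdifferential.

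If $g$ is polynomial, as in matrix completion, and the penalties are among these or capped $l_1$, then $F$ is definable in the real exponential field. Continuous definable functions satisfy (7) at every point, even for the Clarke subdifferential [17], and $\varphi$ can be taken concave [18]. In all these cases, every bounded IRSVF sequence with $\mu>L_g$ converges to a critical point.

### B. Penalties With Kinks

*Proposition 2:* There are data satisfying A1–A3, with $\rho_1=\rho$ and $\mu>L_g$, for which the following holds. The function $F$ has the KŁ property everywhere with respect to the limiting subdifferential, yet some IRSVF sequence does not converge, and none of its cluster points satisfies $0\in\partial F$.

The sequence spirals toward a circle, in the spirit of the examples in [14] and [19].

*Proof:* Work with $3\times1$ matrices, so that $\sigma(x)=\|x\|$. For $k\ge K$, with $K$ large, let $x_k$ be the point of the unit sphere with longitude $\log k$ and latitude $1/\log k$. The cluster set is the equator. Put

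$$v_k=6(x_k-x_{k+1}),\qquad f_k=\tfrac16\sum_{i\ge k}\|v_i\|^2.$$

Then $v_k$ and $f_k$ are $O(1/k)$, $v_{k+1}-v_k=O(1/k^2)$, and $f_{k+1}-f_k=\langle v_k,x_{k+1}-x_k\rangle$.

We use Whitney's extension theorem [20, Ch. VI, Th. 4] in the following form. Suppose that, for all $j,k\ge K$, we have $|f_k|,\|v_k\|\le M$ and

$$\|v_k-v_j\|\le M\|x_k-x_j\|,\qquad|f_k-f_j-\langle v_j,x_k-x_j\rangle|\le M\|x_k-x_j\|^2. \tag{15}$$

Then some $f:\mathbb R^3\to\mathbb R$, with $C^{1,1}$ norm at most an absolute constant times $M$, satisfies $f(x_k)=f_k$ and $\nabla f(x_k)=v_k$.

To check (15), let $c>0$ denote a small absolute constant. If $j<k\le2j$, the longitudes give $\|x_k-x_j\|\ge c(k-j)/j$. Also $\|v_k-v_j\|=O((k-j)/j^2)$, and for $l\in\{j,k\}$,

$$f_k-f_j-\langle v_l,x_k-x_j\rangle=\sum_{i=j}^{k-1}\langle v_i-v_l,x_{i+1}-x_i\rangle=O\big((k-j)^2/j^3\big).$$

If $k>2j$, the latitudes give $\|x_k-x_j\|\ge c/\log^2j$, while the left sides of (15) are $O(1/j)$ for either order of the indices. Hence we may take $M=O(\log^4K/K)$.

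Multiply $f$ by a fixed smooth cutoff that equals $1$ near the unit sphere and has compact support in $S=\{1/2<\|x\|<3/2\}$. For large $K$, the quantities $|f|$, $\|\nabla f\|$, and the Lipschitz constant of $\nabla f$ are then at most $1$. Set

$$g(x)=f(x)+\begin{cases}9-\|x\|^2,&\|x\|\le2,\\ 1+(\|x\|-4)^2,&\|x\|\ge2,\end{cases}\qquad\rho_1(t)=\rho(t)=\min(2t,4).$$

Take $\lambda=1$ and $\mu=4$. Assumptions A1–A3 hold with $L_g=3$, and $h(t)=4\min(t,1)$.

At $x_k$, rule (3) allows any weight in $[0,2]$, and we choose $1$. Since $\nabla g(x_k)=-2x_k+v_k$, we get $Y_k=\frac32x_{k+1}$. The function $\min(2t,4)+2(t-\frac32)^2$ has the unique minimizer $t=1$ on $[0,\infty)$. Thus $(x_k)$ is an IRSVF sequence.

In $S$, the radial derivative of $F$ is at least $1$ inside the unit sphere and at most $-1$ outside it. On the sphere this concave kink excludes regular subgradients, so limiting subgradients there are limits of gradients. Every limiting subgradient in $S$ therefore has norm at least $1$. Consequently $0\notin\partial F$ on the equator, and the limiting KŁ property holds in $S$ with $\varphi(t)=t$. Near each point outside $S$, the function $F$ is semialgebraic, so the property holds there too [17], [18]. ∎

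## V. Conclusion

For continuous, concave, nondecreasing penalties, each IRSVF step provides an exact subgradient of the DNNR objective at an intermediate matrix. This replaces all estimates on the change of the weights. Under A1–A3 and $\mu>L_g$, criticality of cluster points follows by compactness, and the KŁ property at one cluster point gives finite length through a single telescoping inequality. The limiting subdifferential suffices when the composite penalty is differentiable away from zero. When it has kinks there, the theorem holds with the Clarke subdifferential and can fail with the limiting one.
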